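# Smoothly Shuffled: The Limits of Lipschitz Inductive Bias in Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation trained on coarse labels should keep latent subclasses apart. Chen et al. (2022) observe that their contrastive loss cannot ensure this, because it is invariant to permutations within classes, and they use Lipschitz conditions to break the invariance. We study how much such conditions can achieve. Let $\Delta$ be the distance between two subclass means and $\sigma^2$ the variance within a subclass.

We first use Reed–Solomon codes to construct distributions on which Lipschitz encoders remain permutation invariant, to any prescribed accuracy and for all Lipschitz constants at once. Yet the subclasses lie in parallel hyperplanes $0.36\sigma$ apart, and the top principal component identifies them. We prove that no such example exists beyond $\Delta=\sigma/\sqrt2$.

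Next, we show that for sample sizes independent of the input dimension, the best transfer error that can be guaranteed for Lipschitz minimizers is exactly $\min\{1/2,\,2\sigma^2/\Delta^2\}$. For Gaussian subclasses, the guarantee jumps from chance to zero error at $\Delta=2\sigma$. The lower bounds extend to the Lipschitz conditions that Chen et al. place on decoders and augmentations.

## 1 Introduction

Supervised contrastive learning tends to collapse each class to a point, which destroys subclass information. Chen et al. [3] propose a remedy in two parts. A class-conditional InfoNCE term spreads out each class. An inductive bias then decides which input goes where, since the loss does not change when embeddings are permuted within a class.

The biases they study are all Lipschitz conditions: on the encoder, on the inverse of a decoder, or on augmented inputs. They prove that smoothness breaks exact permutation invariance, and they bound the transfer error of any smooth encoder with enough spread.

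That bound is informative only when the subclasses are far apart compared with their total variance. One might expect a finer analysis to remove this restriction. A smooth encoder that must spread out a class ought to use the class's dominant direction, especially if it has many output dimensions. We show that this expectation is wrong, by answering two questions.

**Question 1: Does Smoothness Break the Invariance?** Exact invariance can fail because of a single pair of points, so we allow a small fraction of exceptions. In this form, the invariance can survive when the subclasses are linearly separable with constant margin (Theorem 1). Even with infinite data, every smooth encoder then has a twin with almost the same loss and Lipschitz constant whose output is independent of the subclass. The separation in our example is within a factor of two of the largest possible (Theorem 2).

**Question 2: What Can Smoothness Guarantee?** For exact minimizers of the training loss, we give upper and lower bounds that match, including the constant (Theorem 3). For Gaussian subclasses with $\Delta<2\sigma$, exponentially many samples still leave a minimizer that collapses each class on test data. For $\Delta>2\sigma$, constantly many samples suffice for every minimizer of a suitably tuned problem to transfer (Theorem 4).

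## 2 Background

Section 2.1 fixes the data model, Section 2.2 recalls the loss, and Section 2.3 recalls the existing guarantee.

### 2.1 Data Setup

Inputs lie in a subset $\mathcal X$ of Euclidean space. There are $K\ge2$ equally likely classes, each with two equally likely subclasses. Subclass $z$ has distribution $\mathcal P_z$, mean $\bar x_z$, and variance $s_z^2=\mathbb E_{\mathcal P_z}\|x-\bar x_z\|^2$. For a class $y$ with subclasses $z,z'$, put
$$\Delta_y=\|\bar x_z-\bar x_{z'}\|,\qquad \sigma_y^2=(s_z^2+s_{z'}^2)/2 .$$
A training set has $n$ independent points from each subclass and carries only class labels.

**Coarse-to-Fine Transfer.** Let $\mathrm{err}_y(f)$ be the infimal error of any rule that predicts $z$ versus $z'$ from $f(x)$. Let $\mathrm{err}^{\rm lin}_y(f)$ be the infimum over halfspaces. Then $\mathrm{err}_y\le\mathrm{err}^{\rm lin}_y\le1/2$. The margin error of [3], averaged over $z$ and $z'$, is at least $\mathrm{err}^{\rm lin}_y$, so our lower bounds apply to it.

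### 2.2 The Spread Loss

Let $\mathcal F_\lambda$ be the set of $\lambda$-Lipschitz maps $\mathcal X\to\mathcal S^{d-1}$. Given $x$, draw $x^+$ from its class and $x^-$ from the other classes. For temperature $\tau$, write $t=1/(2\tau)$. The asymptotic loss of [3], with weight $\alpha\in[0,1]$ and perfectly aligned augmentations, is
$$\begin{aligned}L(f)={}&(1-\alpha)\,t\,\mathbb E\|f(x)-f(x^+)\|^2+(1-\alpha)\,\mathbb E_x\log\mathbb E_{x^-}e^{-t\|f(x)-f(x^-)\|^2}\\&+\alpha\,\mathbb E_x\log\mathbb E_{x^+}e^{-t\|f(x)-f(x^+)\|^2}.\end{aligned}$$
We write $\hat L$ for the same loss under the empirical distribution.

### 2.3 The Existing Guarantee

A permutation $\pi$ of the inputs is *class-fixing* if it preserves class labels. Under a uniform distribution on a finite set, $L(f\circ\pi)=L(f)$. Lemma 4 of [3] observes that $f\circ\pi$ need not be smooth when $f$ is.

Lemma 1 and Theorem 3 of [3] bound the transfer error by a quantity that scales as $\lambda\sigma_y/s_f(y)$. Here the spread $s_f(y)$ is the expected distance of $f(x)$ from its class mean. Since $s_f(y)\le\lambda(\sigma_y^2+\Delta_y^2/4)^{1/2}$, this bound is at best of order $\min\{1,\sigma_y/\Delta_y\}$.

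## 3 Preserving Permutation Invariance

Section 3.1 defines approximate invariance. Section 3.2 shows that it can hold for well-separated subclasses, and Section 3.3 bounds their separation. Throughout this section, the data are uniform on a finite set $\mathcal X$ and the loss is the population loss. Proofs are in Appendix A.

### 3.1 Approximate Invariance

The following relaxes Definition 2 of [3].

**Definition 1.** The data are *$(d,\varepsilon)$-invariant* if the following holds for every $\lambda>0$, every $f\in\mathcal F_\lambda$ and every class-fixing permutation $\pi$. Some $f^\pi\in\mathcal F_{(1+\varepsilon)\lambda}$ satisfies $f^\pi(x)=f(\pi(x))$ on all but an $\varepsilon$ fraction of each class.

A large regular simplex is invariant, but it has no subclass structure to lose. The question is whether invariance can coexist with such structure.

### 3.2 Our Invariance Result

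**Theorem 1.** *For all $K,d\ge2$ and $\varepsilon>0$, there are $(d,\varepsilon)$-invariant data of diameter at most $2$, with arbitrarily large subclasses, such that for each class $y$:*

1. *there is a unit vector $e_y$ with $\langle e_y,x\rangle=\Delta_0/2$ on one subclass and $-\Delta_0/2$ on the other, where $\Delta_0>0.36$ is an absolute constant;*
2. *$\sigma_y\le1$, and the class has variance at most $\varepsilon$ in every direction orthogonal to $e_y$.*

For small $\varepsilon$, the top principal direction of the class is $e_y+O(\sqrt\varepsilon)$, so a one-dimensional linear autoencoder separates the subclasses without error. Lipschitz encoders have no such guarantee.

**Corollary 1.** *Given also $\tau_0>0$, the data can be chosen so that for every $\lambda>0$ and $f\in\mathcal F_\lambda$, some $\tilde f\in\mathcal F_{(1+\varepsilon)\lambda}$ satisfies*
$$\mathrm{err}_y(\tilde f)=\tfrac12,\qquad |L(\tilde f)-L(f)|\le\varepsilon\min\{1,\lambda^2\}/\tau$$
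*for all classes $y$, all $\alpha\in[0,1]$ and all $\tau\ge\tau_0$.*

Here $\min\{1,\lambda^2\}/\tau$ is the scale of the loss itself. One distribution serves for all $\alpha$, $\tau$ and $\lambda$, so tuning them does not help. In particular, a guarantee for near-optimal Lipschitz encoders cannot replace $\sigma_y^2$ by the largest directional variance of a subclass. Nor can its required separation tend to zero as $d$ grows.

The proof builds a set that low-dimensional Lipschitz maps cannot distinguish from a regular simplex.

**Definition 2.** A finite set $X$ is *$(a,\delta)$-equilateral* if distinct points are at distance at least $(1-\delta)a$, and any two subsets of size at least $\delta|X|$ are at distance at most $(1+\delta)a$. The distance between two sets is that of their closest pair.

A Lipschitz encoder sends most of such a set into a region of diameter about $\lambda a$. Its values can then be rearranged freely.

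The difficulty is to add a margin. If we place two copies of an $a$-separated set in parallel hyperplanes $\Delta$ apart, complementary halves of the two copies are at least $\sqrt{a^2+\Delta^2}$ apart. We instead need two sets whose points are closer to the other set than to their own, by a constant factor, even after passing to arbitrary dense subsets. We obtain them from a Reed–Solomon code and a random code of the same size.

### 3.3 The Largest Possible Separation

**Theorem 2.** *Consider a sequence of $(d_j,\varepsilon_j)$-invariant data sets of bounded diameter, with $d_j\ge2$, $\varepsilon_j\to0$, and subclass sizes tending to infinity. Then every class satisfies*
$$\limsup_{j\to\infty}\big(\Delta_y^2-\sigma_y^2/2\big)\le0 .$$

The critical value of $\Delta_y/\sigma_y$ for invariance therefore lies between $0.36$ and $0.71$.

## 4 Guaranteeing Transfer

Breaking the invariance does not by itself ensure transfer. Section 4.1 finds the best guarantee for exact minimizers of the training loss. Section 4.2 treats Gaussian subclasses, and Section 4.3 treats the other two mechanisms of [3]. In Sections 4.1 and 4.2, $\mathcal X$ is the whole Euclidean space.

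### 4.1 The Exact Guarantee

**Theorem 3.** *Fix $K\ge2$ and $\Delta,\sigma,\varepsilon>0$.*

*(a) There is $c>0$ such that, for every large $D$, some distribution on $\mathbb R^{K+1+D}$ has linearly separable subclasses, $\Delta_y=\Delta$, $\sigma_y=\sigma$, and the following property. If $n\le e^{cD}$, then with probability at least $1-\varepsilon$ there is a $1$-Lipschitz map $T:\mathcal X\to\mathcal X$ that fixes every training point and satisfies*
$$\mathrm{err}_y(f\circ T)\ge\min\Big\{\frac12,\frac{2\sigma^2}{\Delta^2}\Big\}-\varepsilon$$
*for every encoder $f$ and class $y$.*

*(b) Let $\alpha\in(1/2,1]$, $\tau>0$ and $n\ge n_0(\varepsilon,\sigma/\Delta)$. Take any distribution, in any dimension, and a class with $\Delta_y=\Delta$ and $\sigma_y=\sigma$. With probability at least $1-\varepsilon$, for all $d\ge C\log(2Kn)$ and $0<\lambda\le1/C$, every minimizer $f$ of $\hat L$ over $\mathcal F_\lambda$ satisfies*
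$$\mathrm{err}^{\rm lin}_y(f)\le\min\Big\{\frac12,\frac{2\sigma^2}{\Delta^2}\Big\}+\varepsilon .$$
*Here $C$ depends only on $K,\alpha,\tau,\Delta,\sigma,\varepsilon$ and the diameter of the training set.*

In part (a), $f\circ T$ has the same training embeddings as $f$ and obeys every modulus of continuity that $f$ does. If $f$ is a minimizer, so is $f\circ T$. This holds for every choice of hyperparameters and for mini-batch losses.

Part (b) is quadratic in $\sigma/\Delta$ and does not assume that the encoder has spread. It concerns the best halfspace, whereas [3] bounds the margin error of the mean classifier.

### 4.2 A Sharp Threshold for Gaussian Subclasses

Fix distinct class centers $c_y\in\mathbb R^{K+1}$ and a unit vector $e$ orthogonal to them. Let the two subclasses of class $y$ generate
$$x=\big(c_y\pm\tfrac\Delta2e,\ \xi\big),\tag{1}$$
where the noise $\xi\in\mathbb R^D$ is independent of the subclass.

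**Theorem 4.** *Let $\xi\sim\mathcal N(0,\sigma^2I/D)$ and $D\to\infty$.*

*(a) If $\Delta<2\sigma$, there is $c>0$ such that the following holds for $n\le e^{cD}$, with probability tending to one. For every $\alpha,\tau,d,\lambda$, some minimizer of $\hat L$ over $\mathcal F_\lambda$ is constant on a $1-o(1)$ fraction of each class, and so has error $1/2-o(1)$.*

*(b) If $\Delta>2\sigma$, fix $n>4\sigma^2/(\Delta^2-4\sigma^2)$, $\alpha\in(1/2,1]$ and $\tau>0$. There are $d$ and $\lambda$, independent of $D$, for which the largest value of $\mathrm{err}^{\rm lin}_y$ among minimizers tends to zero in probability.*

Below the threshold, spread on the training set need not generalize at all.

### 4.3 Autoencoders and Augmentations

**Class-Conditional Autoencoder.** Lemma 2 of [3] considers an encoder $f$ into $\mathbb R^d$ and a reverse Lipschitz decoder $g$:
$$\|f(x)-f(x')\|\le\lambda\|g(f(x))-g(f(x'))\|.\tag{2}$$
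Replacing $f$ by $f\circ T$ preserves (2) and the training reconstruction loss. Theorem 3(a) therefore applies to autoencoders, and to their concatenation with a contrastive encoder. With infinite data, even perfect reconstruction does not help.

**Proposition 1.** *The data in Theorem 1 can be chosen so that the following holds. Suppose $(f,g)$ satisfies (2) on class $y$ and has mean squared reconstruction error $L_{AE}$. Then some autoencoder $(f',g')$ for that class:*

- *reconstructs perfectly and satisfies (2) with constant $(1+2\varepsilon)\lambda$;*
- *has a code distribution within Wasserstein-1 distance $\lambda(\sqrt{L_{AE}}+3\varepsilon)$ of that of $f$;*
- *has $\mathrm{err}^{\rm lin}_y(f')\ge1/2-\varepsilon$.*

**Data Augmentation.** Lemma 3 of [3] assumes that $f$ is Lipschitz on augmented inputs and agrees on each training point and its augmentation. This allows an augmentation that shifts an unused coordinate. For that augmentation, the assumption on the full population is exactly Lipschitzness, so Corollary 1 applies. Theorem 3(a) also applies, with $T$ acting as the identity on the extra coordinate. A better guarantee must therefore use what the augmentation does to the inputs.

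## 5 Related Work and Discussion

The closest lower bound is that of Saunshi et al. [14], who shuffle examples to obtain contrastive minimizers with near-chance accuracy. Related constructions appear in [12, 13]. These arguments give the encoder enough freedom to reassign examples, and restricting the function class is the proposed cure [3, 7, 12, 14]. HaoChen and Ma [7] give a positive example for Lipschitz encoders, and Zaliaduonis et al. [16] study inductive bias for latent recovery. We know of no earlier result in which the shuffling survives every Lipschitz constraint at constant margin, or which gives the constants in Theorems 3 and 4. Lee et al. [10] study the complementary problem of controlling spread with unconstrained embeddings.

Several ideas come from other areas:

- Definition 2 is a condition on Gromov's separation distance [6].
- Dumer, Micciancio and Sudan [4] used codes that beat the Gilbert–Varshamov bound to place many codewords near an outside point. We need a version that holds for all dense subsets, and obtain it by the blowing-up method [1].
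- Bubeck and Sellke [2] use the fact that high-dimensional samples admit Lipschitz interpolants which are nearly constant on the population.
- For small $\lambda$, the objective resembles maximum variance unfolding [15]. Galanti et al. [5] bound transfer error by a ratio of variance to squared distance measured in embedding space.

Our lower bounds exhibit bad minimizers or near-minimizers. They do not say that a particular architecture or optimizer finds them. They show that, unless the sample is exponentially large, an explanation of transfer below $\Delta=2\sigma$ must use more than the loss and smoothness. The exact invariance threshold in $[0.36,0.71]$ remains open.

## Appendix A: Proofs

The standard results (B1)–(B4) are stated in Appendix B.

### A.1 Proofs for Section 3

For a large prime $q$, we work in $\mathbb F_q^q$ with Hamming distance $d_H$. Set
$$\ell=\lceil q^{0.52}\rceil,\qquad r=\big\lfloor\ell\,(2-\log_q(1+\ell))\big\rfloor .$$
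Then $r/\ell\to1.48$, $\ell/\sqrt q\to\infty$, and $(1+\ell)^\ell\le q^{2\ell-r}$.

**Lemma 1.** *Fix $\eta\in(0,1/2)$. For all large primes $q$, there are disjoint sets $U,V\subset\mathbb F_q^q$ with $|U|=|V|\ge q^{q-r}/2$ and the following properties. Put $h_{UU}=r$ and $h_{UV}=h_{VU}=h_{VV}=\ell$. For all $W,W'\in\{U,V\}$:*

1. *distinct points $w\in W$ and $w'\in W'$ have $d_H(w,w')\ge(1-\eta)h_{WW'}$;*
2. *subsets $A\subset W$ and $A'\subset W'$ of relative size at least $2\eta$ have $d_H(A,A')\le(1+\eta)h_{WW'}$;*
3. *all but an $o(1)$ fraction of the pairs in $W\times W'$ have $d_H\ge q/2$.*

*Proof.* Let $\mathcal C$ be the Reed–Solomon code in (B4), of size $M=q^{q-r}$. Let $v_1,\dots,v_M$ be independent uniform words.

**Collisions.** Draw a noise word $\nu$ by choosing a uniform set $I$ of $\ell$ coordinates, and then a uniform word supported in $I$. Let $(I',\nu')$ be an independent copy, and put $j=|I\cap I'|$. Given $I$ and $I'$, the word $\nu-\nu'$ is uniform among those supported in $I\cup I'$. By (B4), it lies in $\mathcal C$ with probability $q^{-\min\{r,2\ell-j\}}$.

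Since $\Pr(j=k)\le\binom\ell k(\ell/q)^k$, we have $\mathbb E q^j\le(1+\ell)^\ell$. Hence
$$\Pr(\nu-\nu'\in\mathcal C)\le q^{-r}+q^{-2\ell}(1+\ell)^\ell\le2q^{-r}.\tag{3}$$

For a list of words, define $\mathrm{col}=q^q\Pr(w+\nu=w'+\nu')$, where $w,w'$ are independent uniform entries. For $\mathcal C$, the difference $w'-w$ is uniform on $\mathcal C$, so (3) gives $\mathrm{col}\le2$. For the random list, separating equal and unequal indices gives
$$\mathbb E\,\mathrm{col}\le1+q^q\Pr(\nu=\nu')/M\le3 .$$
So with probability at least $1/2$, both lists have $\mathrm{col}\le6$. Call this event $E$.

**Covering.** If a list of length $M$ has $\mathrm{col}\le6$, every sublist of length at least $\eta M$ has $\mathrm{col}\le6/\eta^2$. By Cauchy–Schwarz, the support of $w+\nu$ for that sublist has density at least $\eta^2/6$. This support lies within distance $\ell$ of the sublist.

Call a word *far* from the sublist if its distance exceeds $(1+\eta)\ell$. Far words are more than $\eta\ell$ from the support. Since $\ell/\sqrt q\to\infty$, (B3) shows that their density is at most some $\kappa_q\to0$, uniformly over sublists.

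**Dense subsets.** Fix $A\subset\mathcal C$ and $J\subset[M]$, both of size at least $\eta M$. The probability that every $v_i$ with $i\in J$ is far from $A$ is at most $\kappa_q^{\eta M}$.

Next fix disjoint $J,J'\subset[M]$ of size at least $\eta M$, and condition on $(v_i)_{i\in J'}$. The probability that the words far from this sublist have density at most $\kappa_q$ and include every $v_i$ with $i\in J$ is again at most $\kappa_q^{\eta M}$.

There are at most $2\cdot4^M$ such events, and $2\cdot4^M\kappa_q^{\eta M}\to0$. Thus, on $E$ and outside an event of probability $o(1)$, any two sublists of length at least $\eta M$, at least one from the random list, are within $(1+\eta)\ell$.

For two subsets of $\mathcal C$ of size at least $\eta M$, project bijectively onto the first $q-r$ coordinates and apply (B3). Their distance is at most $r+\sqrt{2q\ln(1/\eta)}\le(1+\eta)r$.

**Separation.** Distinct codewords are more than $r$ apart. For $s=\lfloor(1-\eta)\ell\rfloor$, a Hamming ball of radius $s$ has size at most
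$$\binom qs q^s\le(3q^2/s)^s=q^{(1-\eta+o(1))r}=o(q^r).$$
So each $v_i$ is within $s$ of a codeword or of another random word with probability at most $2Mq^{-q}\,o(q^r)=o(1)$. With probability $1-o(1)$, only $o(M)$ indices are affected. Delete them, together with equally many codewords, to obtain $V$ and $U$. Properties 1 and 2 follow.

Finally, two independent uniform codewords agree in one coordinate on average. So do $v_i$ and any word independent of it. Markov's inequality gives property 3 with probability $1-o(1)$, and the deletions preserve it. All these events hold together with probability at least $1/2-o(1)$. ∎

**Lemma 2.** *For every $d$ and $\varepsilon\in(0,1)$, there are $N$ and $\delta>0$ as follows. Let $X$ be $(a,\delta)$-equilateral with diameter at most $2a$. Let $f:X\to\mathbb R^d$ be $\lambda$-Lipschitz, with $\rho=\operatorname{diam}f(X)$. Then some $X'\subset X$ with $|X'|\ge(1-\varepsilon/2)|X|$ has two properties:*

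1. *$X'$ splits into at most $N$ cells, each with an image of diameter at most $\varepsilon\rho/16$;*
2. *every map $X\to f(X')$ is $(1+\varepsilon)\lambda$-Lipschitz.*

*Proof.* Partition $f(X)$ into at most $N=N(d,\varepsilon)$ sets of diameter at most $\varepsilon\rho/16\le\varepsilon\lambda a/8$, and call their preimages cells. Put $\delta=\varepsilon/(4N)$, and let $X'$ be the union of the cells of size at least $\delta|X|$. At most an $\varepsilon/4$ fraction of $X$ is discarded.

Any two retained cells are within $(1+\delta)a$. Therefore
$$\operatorname{diam}f(X')\le(1+\delta+\varepsilon/4)\lambda a\le(1+\varepsilon)\lambda\,(1-\delta)a .$$
Distinct points of $X$ are at least $(1-\delta)a$ apart, which gives property 2. ∎

**Proof of Theorem 1.** Assume $\varepsilon<1$. Take $\delta$ from Lemma 2, and $U,V$ from Lemma 1.

The kernel $k(w,w')=2^{-d_H(w,w')/\ell}$ is positive semidefinite, because it is the product over coordinates of $\theta+(1-\theta)\mathbf 1\{w_i=w_i'\}$ with $\theta=2^{-1/\ell}$. So $k(w,w')=\langle\Phi(w),\Phi(w')\rangle$ for some unit vectors $\Phi(w)$. Let $e$ and $(e_v)_{v\in V}$ be orthonormal vectors orthogonal to all of these. Set
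$$b=2^{-0.24},\qquad \Delta_0^2=2\,(2^{-1.24}-2^{-1.48})>0.36^2,\qquad a^2=2-2\cdot2^{-1.48}>1.$$

Let $X$ consist of the two subclasses
$$x_u=\Phi(u)+\tfrac{\Delta_0}2e\quad(u\in U),\qquad x_v=b\,\Phi(v)+\sqrt{1-b^2}\,e_v-\tfrac{\Delta_0}2e\quad(v\in V).$$
Squared distances between distinct points are as follows.

| Pair | Squared distance | Value at $d_H=h_{WW'}$ |
|---|---|---|
| $U,U$ | $2-2k$ | $2-2\cdot2^{-r/\ell}\to a^2$ |
| $V,V$ | $2-2b^2k$ | $a^2$ |
| $U,V$ | $2-2bk+\Delta_0^2$ | $a^2$ |

Each is a continuous increasing function of $d_H/\ell$. A subset containing a $\delta$ fraction of $X$ contains at least a $\delta$ fraction of one subclass. So for small $\eta$ and large $q$, properties 1 and 2 of Lemma 1 make $X$ an $(a,\delta)$-equilateral set. Its diameter is less than $2\le2a$.

The component $x^\perp$ orthogonal to $e$ is a unit vector, so $\sigma_y\le1$. By property 3, independent uniform $x,x'\in X$ satisfy
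$$\big\|\mathbb E\,x^\perp(x^\perp)^\top\big\|_F^2=\mathbb E\langle x^\perp,x'^\perp\rangle^2\le o(1)+2^{-q/\ell}\to0 .$$
This bounds the variance in every direction orthogonal to $e$.

Let the classes $X_y$ be $K$ copies of $X$ in mutually orthogonal subspaces. All points have the same norm, so all distances between different classes are equal, and they are less than $2$. Given $f\in\mathcal F_\lambda$, take $X_y'$ from Lemma 2 for each class. Then
$$\text{every map sending each }X_y\text{ into }f(X_y')\text{ lies in }\mathcal F_{(1+\varepsilon)\lambda}.\tag{4}$$
Within a class, this is Lemma 2. Between classes, any two such values were already taken by $f$ at two points the same distance apart.

Set $f^\pi(x)=f(\pi(x))$ when $\pi(x)\in X_y'$, and otherwise use any value in $f(X_y')$. By (4), this proves invariance. ∎

**Proof of Corollary 1.** Use the construction above with accuracy $\varepsilon'\le\varepsilon$ and $|X|\ge4N/\varepsilon'$. Put $\rho=\operatorname{diam}f(\mathcal X)\le2\min\{1,\lambda\}$.

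In each class, choose one representative value of $f$ from every retained cell. Pair up points within each retained cell, and label these pairs by its representative. At most $N+\varepsilon'|X|/2$ points remain. Pair them arbitrarily and label these pairs by any representative from that class.

Let $\pi$ send one subclass onto the first members of the pairs and the other onto the second members. Define $\tilde f(x)$ to be the label of $\pi(x)$. Then $\tilde f$ has the same law on both subclasses, so its error is $1/2$. By (4), it lies in $\mathcal F_{(1+\varepsilon')\lambda}$. In each class,
$$\mathbb E\|\tilde f(x)-f(\pi(x))\|\le\rho\Big(\frac{\varepsilon'}{16}+\frac{\varepsilon'}2+\frac N{|X|}\Big)\le\varepsilon'\rho.\tag{5}$$

Passing from $f\circ\pi$ to $\tilde f$ therefore changes the squared distance of a positive or negative pair by at most $4\varepsilon'\rho^2$ in mean absolute value. The arguments of the logarithms in $L$ are at least $e^{-4t}$. Since $L(f\circ\pi)=L(f)$,
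$$|L(\tilde f)-L(f)|\le8te^{4t}\varepsilon'\rho^2\le16e^{2/\tau_0}\varepsilon'\min\{1,\lambda^2\}/\tau .$$
Choose $\varepsilon'$ small enough. ∎

**Proof of Theorem 2.** Fix a class with subclasses $X_z,X_{z'}$, each of size $M=M_j$. For $\delta\in(0,1)$, let $\operatorname{sep}_j(\delta)$ be the largest distance between two disjoint subsets of the class of size $\lceil\delta M\rceil$. Pass to a subsequence that realizes the limsup and on which $\operatorname{sep}_j(\delta)\to\operatorname{sep}(\delta)$ for every rational $\delta$. Put
$$a=\sup_\delta\operatorname{sep}(\delta)=\lim_{\delta\downarrow0}\operatorname{sep}(\delta).$$
Fix $a''>a$ and $0\le a'<a$, or $a'=0$ if $a=0$.

**Deleting $o(M)$ points makes the class $a'$-separated.** Suppose not. Then, infinitely often, a maximal family of disjoint pairs at distance below $a'$ has at least $\lceil\delta M\rceil$ members, for some rational $\delta>0$. Decreasing $\delta$, we may assume $\operatorname{sep}(\delta)>a'$.

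Let $A,A'$ attain $s=\operatorname{sep}_j(\delta)$. Define $f\in\mathcal F_\lambda$ by sending $x$ to the point at angle $\lambda\min\{\operatorname{dist}(x,A),s\}$ on a great circle. Choose $\pi$ to send the first members of $\lceil\delta M\rceil$ close pairs onto $A$ and their second members onto $A'$.

Once $2\varepsilon_j<\delta$, the map $f^\pi$ agrees with $f\circ\pi$ on both members of some pair. Hence $2\sin(\lambda s/2)\le(1+\varepsilon_j)\lambda a'$. Letting $\lambda\to0$ and then $j\to\infty$ gives $\operatorname{sep}(\delta)\le a'$, a contradiction.

**Most points have many neighbors in the other subclass.** Fix $k$, and choose $k$ disjoint blocks of size $\lfloor M/k\rfloor$ in each subclass. Between a block of $X_z$ and a block of $X_{z'}$, take a maximal matching by pairs at distance at most $a''$. It misses $o(M)$ points, because the two unmatched sets are more than $a''$ apart.

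For $l=1,\dots,k$, match every block $i$ to block $i+l \pmod k$ in this way, and extend to a bijection $\psi_l:X_z\to X_{z'}$. For all but $o(M)$ points $x\in X_z$, the $k$ points $\psi_l(x)$ are within $a''$ of $x$ and pairwise at least $a'$ apart.

**Comparing variances.** Let $x$ be uniform on $X_z$. Put
$$c(x)=\frac1k\sum_l\psi_l(x),\qquad w=\mathbb E\,\frac1k\sum_l\|\psi_l(x)-c(x)\|^2 .$$
Because the diameters are bounded,
$$w\ge\frac{k-1}{2k}a'^2-o(1),\qquad \mathbb E\|x-c(x)\|^2+w\le a''^2+o(1).$$
So $\mathbb E\|x-c(x)\|^2\le w+\theta+o(1)$, where $\theta=a''^2-(1-1/k)a'^2$ can be made arbitrarily small.

Let $u^2$ be the variance of $c(x)$. Since each $\psi_l$ is a bijection, $c(x)$ has mean $\bar x_{z'}$ and $w=s_{z'}^2-u^2$. The triangle inequality in $L^2$ gives $\mathbb E\|x-c(x)\|^2\ge\Delta_y^2+(s_z-u)^2$. Therefore
$$\Delta_y^2\le s_{z'}^2-u^2-(s_z-u)^2+\theta+o(1)\le s_{z'}^2-\tfrac12s_z^2+\theta+o(1).$$
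Exchanging $z$ and $z'$ and averaging gives $\Delta_y^2\le\sigma_y^2/2+\theta+o(1)$. ∎

### A.2 Proofs for Section 4

**Proof of Theorems 3(a) and 4(a).** Use model (1), and let $\xi_i$ be the noise in training point $x_i$. Define
$$G=\{\xi:\ \|\xi\|^2-2\langle\xi,\xi_i\rangle\ge\Delta^2/4\ \text{ for all }i\}.$$
No $\xi_i$ belongs to $G$. Let $T$ fix the training points and send $(c_y\pm\frac\Delta2e,\xi)$ to $(c_y,0)$ whenever $\xi\in G$.

This map does not expand distances between two training points or between two moved points. If $x$ is a moved point of class $y$ and $x_i$ has class $y'$, then
$$\|T(x)-x_i\|^2=\|c_y-c_{y'}\|^2+\tfrac{\Delta^2}4+\|\xi_i\|^2\le\|c_y-c_{y'}\|^2+\|\xi-\xi_i\|^2\le\|x-x_i\|^2 .$$
By (B1), $T$ extends to a $1$-Lipschitz map of the whole space. Under $f\circ T$, both subclasses put mass at least $\Pr(\xi\in G)$ on the single point $f(c_y,0)$. Hence $\mathrm{err}_y(f\circ T)\ge\Pr(\xi\in G)/2$.

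Choose $R>\Delta/2$ with $R\ge\sigma$. Let $\xi$ have law $\mathcal N(0,R^2I/D)$ with probability $p=\sigma^2/R^2$, and let it be zero otherwise. Then $\sigma_y=\sigma$ and $\Delta_y=\Delta$.

Put $\eta=(R^2-\Delta^2/4)/2$. Given that the test noise is Gaussian, Bernstein's inequality bounds the probability of each of the events $\|\xi\|^2<R^2-\eta$ and $2\langle\xi,\xi_i\rangle>\eta$ by $e^{-2cD}$, for some $c>0$. These probabilities are over both the test point and the training set. For $n\le e^{cD}$, a union bound and Markov's inequality give $\Pr(\xi\in G)\ge p-o(1)$ for all but an $o(1)$ fraction of training sets.

If $\Delta<2\sigma$, take $R=\sigma$. Then $p=1$, and this is the Gaussian model of Theorem 4. A minimizer $f$ exists by Arzelà–Ascoli, and $f\circ T$ is the required one. If $\Delta\ge2\sigma$, take $R$ close enough to $\Delta/2$ that $p/2\ge2\sigma^2/\Delta^2-\varepsilon/2$. ∎

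For the upper bounds, let $\hat x_z$ be the training mean of subclass $z$.

**Lemma 3.** *Let $\alpha\in(1/2,1]$ and $\zeta>0$, and let the training set have diameter at most $B$. There is $C=C(K,\alpha,\tau,B,\zeta)$ such that the following holds for $d\ge C\log(2Kn)$ and $0<\lambda\le1/C$. Let $f$ minimize $\hat L$ over $\mathcal F_\lambda$. Put $F=f/\lambda$, and let $u_z$ be the training mean of $F$ on subclass $z$. Then, for the two subclasses $z,z'$ of any class and every $x\in\mathcal X$,*
$$\|u_z-u_{z'}\|^2\ge\|\hat x_z-\hat x_{z'}\|^2-\zeta,\qquad \|F(x)-u_z\|^2\le\|x-\hat x_z\|^2+\zeta.\tag{6}$$

*Proof.* All expectations in this proof are empirical. For $f\in\mathcal F_\lambda$, define
$$\begin{aligned}Q_f(x,x')&=\|x-x'\|^2-\lambda^{-2}\|f(x)-f(x')\|^2\ge0,\\ \Gamma(f)&=(2\alpha-1)\,\mathbb EQ_f(x,x^+)+(1-\alpha)\,\mathbb EQ_f(x,x^-).\end{aligned}$$
For a random variable $Z\in[0,h]$, Jensen's inequality and Hoeffding's lemma give $0\le\log\mathbb Ee^{-Z}+\mathbb EZ\le h^2/8$. Taking $h=t\lambda^2B^2$, we obtain
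$$0\le\hat L(f)-L_0-t\lambda^2\Gamma(f)\le t^2\lambda^4B^4/8,\tag{7}$$
where $L_0$ does not depend on $f$.

We now build a competitor. Apply (B2) to the training set with accuracy $\eta$, and extend by (B1) to a $1$-Lipschitz map $J:\mathcal X\to\mathbb R^{d-1}$. Translate it so that one training point maps to zero. The inverse stereographic projection $\psi(u)=(u,\,1-\|u\|^2/4)/(1+\|u\|^2/4)$ maps into $\mathcal S^{d-1}$ and satisfies
$$\|\psi(u)-\psi(v)\|^2=\frac{\|u-v\|^2}{(1+\|u\|^2/4)(1+\|v\|^2/4)} .$$
So $f_0=\psi(\lambda J)$ lies in $\mathcal F_\lambda$, and $Q_{f_0}\le\eta B^2+\lambda^2B^4/2$ on training pairs. By (7), every minimizer has
$$\Gamma(f)\le\eta B^2+\lambda^2B^4(1/2+t/8).$$
Choose $\eta$ small and then $C$ large, so that this is at most $(2\alpha-1)\zeta/(4K)$.

The pair $(x,x^+)$ falls in any given ordered pair of subclasses of one class with probability $1/(4K)$. So the mean of $Q_f$ over each such pair of subclasses lies in $[0,\zeta]$.

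Let $\hat s_z^2$ and $v_z$ be the training variances of $x$ and $F(x)$ on subclass $z$. The pair $(z,z)$ gives $0\le2(\hat s_z^2-v_z)\le\zeta$. The pair $(z,z')$ gives
$$\|\hat x_z-\hat x_{z'}\|^2-\|u_z-u_{z'}\|^2+(\hat s_z^2-v_z)+(\hat s_{z'}^2-v_{z'})\le\zeta,$$
which proves the first inequality in (6). For the second, average $\|F(x)-F(x_i)\|^2\le\|x-x_i\|^2$ over the training points of $z$. This yields $\|F(x)-u_z\|^2+v_z\le\|x-\hat x_z\|^2+\hat s_z^2$. ∎

**Proof of Theorem 3(b).** Put $\beta=\max\{\|\hat x_z-\bar x_z\|,\|\hat x_{z'}-\bar x_{z'}\|\}$. Since $\mathbb E\beta^2\le2\sigma^2/n$, we have $\beta^2\le2\sigma^2/(n\varepsilon)$ with probability at least $1-\varepsilon$. For large $n_0$ and small $\zeta$, (6) shows that $H=\|u_z-u_{z'}\|$ satisfies $H^2\ge(\Delta-2\beta)^2-\zeta>0$.

Let $p(x)=\langle F(x)-u_z,\,u_{z'}-u_z\rangle/H$. Predict $z'$ when $p(x)\ge\Theta$, where $\Theta$ has the symmetric triangular density on $[0,H]$. For all real $s$,
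$$\Pr(\Theta\le s)\le2s^2/H^2,\qquad \Pr(\Theta>s)\le2(H-s)^2/H^2 .$$
Also $|p(x)|\le\|F(x)-u_z\|$ and $|H-p(x)|\le\|F(x)-u_{z'}\|$. By (6), the error averaged over $\Theta$ is at most
$$\frac{\mathbb E_{\mathcal P_z}\|F(x)-u_z\|^2+\mathbb E_{\mathcal P_{z'}}\|F(x)-u_{z'}\|^2}{H^2}\le\frac{2(\sigma^2+\beta^2+\zeta)}{(\Delta-2\beta)^2-\zeta}.$$
Some fixed threshold does at least as well. For large $n_0$ and small $\zeta$, the right side is at most $2\sigma^2/\Delta^2+\varepsilon$. The bound $1/2$ always holds. ∎

**Proof of Theorem 4(b).** The condition on $n$ says that $\sigma^2(1+1/n)<\Delta^2/4$. Choose $\zeta>0$ with
$$\sigma^2(1+1/n)+\zeta<(\Delta^2-\zeta)/4 .$$
With probability tending to one, the training set has diameter below a constant $B$. Take $d$ and $\lambda$ from Lemma 3.

In model (1), $\|\hat x_z-\hat x_{z'}\|\ge\Delta$. For a test point from $z$, the quantity $\|x-\hat x_z\|^2$ tends to $\sigma^2(1+1/n)$ in probability. So with probability tending to one, (6) gives $\|F(x)-u_z\|<\|u_z-u_{z'}\|/2$ for all minimizers simultaneously. The halfspace that chooses the nearer of $u_z$ and $u_{z'}$ is then correct. Markov's inequality over the training set finishes the proof. ∎

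**Proof of Proposition 1.** Take $|X|\ge4N/\varepsilon$. By (2), the map $g(f(x))\mapsto f(x)$ is well defined and $\lambda$-Lipschitz. Extend it by (B1) to a map $h$. Then $\|h(x)-f(x)\|\le\lambda\|x-g(f(x))\|$, so $\mathbb E\|h(x)-f(x)\|\le\lambda\sqrt{L_{AE}}$.

Lemma 2 and the pairing in the proof of Corollary 1 do not use normalization, so we may apply them to $h$ on class $y$. We obtain a $(1+\varepsilon)\lambda$-Lipschitz map $\tilde h$ with at most $N$ values, each taken equally often on the two subclasses. By (5), its law is within Wasserstein-1 distance $2\varepsilon\lambda$ of that of $h$.

For each value, move the inputs sharing it to distinct positions on a short segment, alternating between the subclasses. If the segments are short enough, the resulting map $f'$ is injective, $(1+2\varepsilon)\lambda$-Lipschitz, and uniformly within $\varepsilon\lambda$ of $\tilde h$. Let $g'$ be its inverse. This gives the first two claims.

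A halfspace meets each segment in an interval, so its counts from the two subclasses differ by at most $N$. Its error is therefore at least $1/2-N/|X|\ge1/2-\varepsilon$. ∎

## Appendix B: Auxiliary Results

**(B1) Kirszbraun's theorem [9].** A $\lambda$-Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to a $\lambda$-Lipschitz map on the whole space.

**(B2) Johnson–Lindenstrauss lemma [8].** For $\eta\in(0,1)$, any $m\ge2$ Euclidean points admit a map $J$ into $O(\eta^{-2}\log m)$ dimensions such that all pairs satisfy
$$(1-\eta)\|x-x'\|^2\le\|J(x)-J(x')\|^2\le\|x-x'\|^2 .$$

**(B3) Concentration in Hamming space [11].** Subsets $A,A'\subset\mathbb F_q^m$ of densities $p,p'>0$ satisfy
$$d_H(A,A')\le\sqrt{\tfrac m2\ln(1/p)}+\sqrt{\tfrac m2\ln(1/p')}.$$
This follows from the two tails of the bounded differences inequality, applied to $d_H(\cdot,A)$.

**(B4) Reed–Solomon codes.** Let $\mathcal C\subset\mathbb F_q^q$ consist of the value tables of polynomials of degree less than $q-r$. By polynomial interpolation, $\mathcal C$ is a linear space that projects bijectively onto any $q-r$ coordinates. Consequently, exactly $q^{\max\{0,|I|-r\}}$ codewords are supported in a given coordinate set $I$, and distinct codewords differ in more than $r$ coordinates.
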